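# Tight Bounds for Posting Prices with Unknown Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A seller offers one item, at take-it-or-leave-it prices, to $n$ bidders whose values are drawn independently from an unknown distribution on $[1,h]$. Babaioff, Blumrosen, Dughmi and Singer placed the best approximation to the known-distribution revenue between $\Omega(\log h/\log\log h)$ and $O(\log h)$. We close this gap for every $n$. The optimal randomized ratio is $\ln h-\ln\min\{n,\ln h\}$ up to an additive error of $2.2$, and we determine the optimal deterministic ratio up to a factor $1+O(1/\ln h)$. For monotone hazard rate distributions with $\log h\le n^\epsilon$, we raise their guarantee from $\frac{1-\epsilon}{2e}$ to $1-\epsilon-o(1)$, which is optimal. The mechanism lowers its price geometrically. When $h$ and $n/\ln h$ are large, the same mechanism is asymptotically optimal for regular distributions, where the ratio is $(1+o(1))\ln h/\ln\ln h$, and for every class of $\lambda$-regular distributions in between.

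**Keywords:** prior-independent mechanisms, posted prices, competitive ratio.

## 1 Introduction

A seller who has one item and only posts prices learns very little. The first acceptance ends the sale, so every price is chosen after seeing nothing but rejections. If the distribution of values is unknown, the seller must decide in advance how to spread the bidders over the possible price scales.

Babaioff, Blumrosen, Dughmi and Singer [2] asked how much revenue this costs. In their model, $n$ bidders arrive one at a time with i.i.d. values from a distribution $F$ on $[1,h]$. The seller knows $n$, $h$ and a class containing $F$. The benchmark $R^{on}(F)$ is the revenue of the best prices for $F$. For unrestricted distributions they proved a lower bound of $\Omega(\log h/\log\log h)$ on the approximation ratio. They also gave a randomized upper bound of $2\log_2h$, and a deterministic one of $4\log_2 h$ when $n\ge\log_2h$.

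Our first result determines both ratios.

**Theorem:** *For unrestricted distributions, every $n\geq1$ and every $h\ge e$, the optimal randomized ratio differs from $\ln h-\ln\min\{n,\ln h\}$ by at most $2.2$. The optimal deterministic ratio lies between $(1-33/\ln h)c^*$ and $c^*$, where $(c^*-1)(1+c^*/n)^{n-1}=h-1$.*

The lower bounds use only distributions with two support points. An $\Omega(\log h)$ bound holds even when the seller has a prior over just $\lfloor\log_2h\rfloor$ candidates.

The positive result of [2] concerns distributions with a monotone hazard rate (MHR). If $\log h\le n^\epsilon$, their mechanism earns a $\frac{1-\epsilon}{2e}$ fraction of the expected maximum value. We show that the factor $2e$ can be removed and that the factor $1-\epsilon$ cannot. The *Geometric* mechanism offers the price $h^{1-i/n}$ to bidder $i$.

**Theorem:** *Let $h\to\infty$ and $n/\ln h\to\infty$. The largest fraction of $R^{on}(F)$ that a randomized mechanism can guarantee for all MHR distributions is*
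$$1-(1+o(1))\frac{\ln\ln h+\ln\ln n}{\ln n},$$
*and the Geometric mechanism attains it.*

Between these two cases lie the $\lambda$-regular distributions, which are the MHR distributions for $\lambda=0$ and Myerson's regular distributions for $\lambda=1$.

**Theorem:** *In the same limit, the optimal ratio is $(1+o(1))\ln h/\ln\ln h$ for regular distributions. For fixed $0<\lambda<1$ it is*
$$(1+o(1))\frac{(1-\lambda)^{1-\lambda}}{\lambda^\lambda\,\Gamma(1-\lambda)}(\ln h)^\lambda .$$
*The Geometric mechanism attains all of these ratios without knowing $\lambda$.*

One mechanism suffices because expected revenue is concave in the number of offers made at each price. When the scale of the distribution is drawn log-uniformly, Jensen's inequality therefore favors spreading the offers evenly over the scales. Our sharp results for restricted classes assume $n/\ln h\to\infty$, which is weaker than the assumption $\log h\le n^\epsilon$ of [2] for growing $n$. We do not determine these ratios for $n=O(\ln h)$.

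**Related Work:** To our knowledge, the bounds of [2] were the best known for this model. Romano et al. [14] adapted that analysis to Poisson arrivals and discounted values. They considered continuously decreasing prices and geometric grids with an arbitrary ratio, so geometric prices are not new. The MHR guarantee they prove for their continuous mechanism is at most $(1-\epsilon)/e$. Babaioff, Dughmi, Kleinberg and Slivkins [3] proved regret bounds that become informative when there are many items. Pricing with a known distribution is studied in [5, 9], stopping with an unknown distribution and observed values in [7], and a minimization version with bounded costs in [12].

We use several existing ideas. Atoms of mass $1/n$ and a prior inversely proportional to the value come from [2]. The single-buyer ratio $1+\ln h$ and its random price are classical (see [10]). Reserving a sale at the lowest price is familiar from one-way trading [8], and the prices in Proposition 2 are those of $k$-max search [13], shifted by one position. Reductions to scale-invariant mechanisms appear for prior-independent auctions in [1, 11]. The $\lambda$-regular classes are from [6, 15], and the comparison with an extremal distribution in Lemma 12 is a standard device of reliability theory [4].

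Section 2 sets up notation. Sections 3 and 4 treat unrestricted distributions, for deterministic and randomized mechanisms respectively. Section 5 treats MHR and $\lambda$-regular distributions. Two calculations are deferred to the appendix.

## 2 Preliminaries

Throughout, $h\ge e$ and $L=\ln h$. We write $x\wedge y=\min\{x,y\}$ and $x\vee y=\max\{x,y\}$, and we identify a random variable with its distribution.

A bidder accepts when her value is at least the price. A deterministic mechanism is a price vector $\mathbf p$, and a randomized mechanism is a distribution over price vectors. For i.i.d. copies $Y_i$ of a nonnegative random variable $Y$, let
$$Rev(\mathbf p,Y)=E\Big[\max_i p_i\mathbf 1[Y_i\ge p_i]\Big]=\int_0^\infty\Big(1-\prod_{i:p_i>x}\Pr[Y<p_i]\Big)dx. \tag{1}$$
This bounds the expected revenue of every ordering of the prices, and the non-increasing order attains it. For values in $[1,h]$, moving a price to the nearest point of $[1,h]$ cannot decrease it. We therefore assume that mechanisms satisfy $h\ge p_1\ge\dots\ge p_n\ge1$.

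We use the following notation.

- $R^M(Y)$ is the expected revenue of mechanism $M$.
- $R_k(Y)=\sup_{\mathbf p\in\mathbb R_+^k}Rev(\mathbf p,Y)$, and $R^{on}=R_n$.
- $W(Y)=E[\max_{i\le n}Y_i]\ge R^{on}(Y)$ is the expected welfare.

Both $R_k$ and $W$ are monotone under stochastic dominance and scale linearly with $Y$. Conditioning on the first bidder gives
$$R_0=0,\qquad R_{k+1}=R_k+\sup_{p\ge0}\,(p-R_k)\Pr[Y\ge p]. \tag{2}$$

The *ratio* of $M$ on a class $\mathcal F$ is $\sup_{F\in\mathcal F}R^{on}(F)/R^M(F)$. Its infima over deterministic and randomized mechanisms are $\rho_{det}(\mathcal F)$ and $\rho_{rand}(\mathcal F)$.

Let $\mathcal A$ be the class of all distributions on $[1,h]$. For $v\in[1,h]$ and $0<t\le n$, let $F_{v,t}$ take the value $v$ with probability $t/n$ and the value $1$ otherwise. These distributions form a class $\mathcal T$, which includes all point masses.

## 3 A tight bound for deterministic mechanisms

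Let $c^*=c^*(n,h)$ be the unique root above $1$ of
$$(c-1)(1+c/n)^{n-1}=h-1. \tag{3}$$

**Theorem 1.** *For all $n\geq 1$ and $h\ge e$,*
$$(1-33/L)\,c^*\le\rho_{det}(\mathcal T)\le\rho_{det}(\mathcal A)\le c^*.$$

Taking logarithms in (3) gives the behavior as $h\to\infty$. If $n/L\to\infty$, then $c^*\sim L$. If $L/n\to x\in(0,\infty)$, then $c^*\sim n(e^x-1)$. If $n$ is fixed, then $c^*\sim n^{1-1/n}h^{1/n}$, which sharpens the lower bound $h^{1/n}$ of [2].

### 3.1 Two basic bounds

We start with the upper bound, which holds even against the welfare.

**Proposition 2.** *Some deterministic mechanism $M$ satisfies $R^M(F)\ge W(F)/c^*$ for all $F\in\mathcal A$.*

*Proof.* Write $c=c^*$. Let $a_0=1$ and $a_j=1+(c-1)(1+c/n)^{j-1}$ for $1\le j\le n$, so that $a_n=h$. Offer $a_{n-1},\dots,a_0$ in this order.

Condition on the highest value $v$, and choose $j\le n-1$ with $a_j\le v\le a_{j+1}$. With ties broken at random, the position of the highest bidder is uniform. The revenue is at least $1$, and it is at least her price if she can afford it. Its conditional expectation is therefore at least
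$$1+\frac1n\sum_{i=1}^j(a_i-1)=1+\frac{c-1}{c}\big((1+c/n)^j-1\big)=\frac{a_{j+1}}c\ge\frac vc.\qquad\square$$

The next lemma drives both sharp lower bounds. When high values are rare, the revenue and the benchmark are both nearly linear in their probability. This forces a good mechanism to make many offers at every scale.

**Lemma 3.** *Let $M$ be a possibly randomized mechanism with finite ratio $c$ on $\mathcal T$. Define*
$$\beta=c\Pr[p_n=1],\qquad A(v)=\frac1nE\Big[\sum_{i:1<p_i\le v}p_i\Big].$$
*Then $1\le\beta\le c$, and $cA(v)\ge v-\sqrt{2\beta v}$ for all $v\in[1,h]$.*

*Proof.* The point mass at $1$ gives $\beta\ge1$, and $\beta\le c$ is immediate. The last claim is trivial for $v<2\beta$, so let $v\ge 2\beta$ and $t=\sqrt{2\beta/v}\le1$.

Under $F_{v,t}$, a price in $(1,v]$ is affordable with probability $t/n$, and a higher price is never affordable. Hence $R^M(F_{v,t})\le\beta/c+tA(v)$. Offering $v$ to everyone shows that
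$$R^{on}(F_{v,t})\ge v(1-e^{-t})\ge v(t-t^2/2).$$
Therefore $cA(v)\ge v-vt/2-\beta/t=v-\sqrt{2\beta v}$. $\square$

### 3.2 Proof of Theorem 1

For a deterministic mechanism, Lemma 3 bounds each price in terms of the sum of the lower prices. This limits how large a range $n$ prices can cover.

**Lemma 4.** *Suppose a deterministic mechanism has finite ratio $c$ on $\mathcal T$, and let $\sigma=(1+c/n)^{-1/2}$. Then $h\le e^{5\sigma}c(1+c/n)^{n-1}$.*

*Proof.* List the prices as $a_0\le\dots\le a_{n-1}$ and put $a_n=h$. By Lemma 3, $a_0=1$ and $\beta=c$. A point mass in $[1,a_1)$ yields revenue $1$, so $a_1\le c$. This settles the case $n=1$.

Assume $n\ge2$. Let $r=c/n$ and $T_j=c+r\sum_{i=1}^ja_i$ for $0\le j\le n-1$. For $1\le v<a_{j+1}$, Lemma 3 gives $v-\sqrt{2cv}\le T_j-c$. Equivalently,
$$\big(\sqrt v-\sqrt{c/2}\big)^2\le T_j-c/2.$$
Solving for $v$ and letting $v\uparrow a_{j+1}$, we obtain
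$$a_{j+1}\le T_j+\sqrt{2cT_j}. \tag{4}$$
This also holds trivially when $a_{j+1}=1$.

Put $y_j=\sigma^j\sqrt{T_j/c}$. Since $a_1\le c$, we have $y_1\le1$. By (4), $T_{j+1}\le(1+r)T_j+r\sqrt{2cT_j}$ for $j\le n-2$. Using $r\sigma^2=1-\sigma^2$, this becomes
$$y_{j+1}^2\le y_j^2+\sqrt2(1-\sigma^2)\sigma^jy_j\le\Big(y_j+\frac{(1-\sigma^2)\sigma^j}{\sqrt2}\Big)^2 .$$
Summing the increments over $j\ge1$ gives $y_{n-1}\le1+\sigma(1+\sigma)/\sqrt2\le1+\sqrt2\sigma$. Finally, (4) with $j=n-1$ gives
$$h\le\big(\sqrt{T_{n-1}}+\sqrt{c/2}\big)^2=c(1+r)^{n-1}\Big(y_{n-1}+\frac{\sigma^{n-1}}{\sqrt2}\Big)^2.$$
The last factor is at most $(1+3\sigma/\sqrt2)^2\le e^{5\sigma}$. $\square$

*Proof of Theorem 1.* Proposition 2 gives the upper bound. For the lower bound we may assume $L>33$. Let $c$ and $\sigma$ be as in Lemma 4, and define $\psi(x)=\ln x+(n-1)\ln(1+x/n)$. By that lemma and (3),
$$\psi(c^*-1)\le L\le\psi(c)+5\sigma. \tag{5}$$
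In particular $\psi(c)\ge L/2$. Since $\ln(1+x)\le x\wedge\sqrt x$, we also have $\psi(c)\le2c$ and $\psi(c)\le2\sqrt{nc}$. So both $c$ and $\sqrt{nc}$ are at least $L/4$.

The function $x\psi'(x)=n(1+x)/(n+x)$ is non-decreasing, and at $x=c$ it is at least $c\sigma^2$. If $c^*-1>c$, then (5) implies
$$\ln\frac{c^*-1}{c}\le\frac5{c\sigma}=5\sqrt{\frac1{c^2}+\frac1{nc}}\le\frac{29}L .$$
In all cases, then, $c^*\le c(e^{29/L}+4/L)\le ce^{33/L}$, and hence $c\ge(1-33/L)c^*$. $\square$

## 4 Randomized mechanisms and priors over distributions

**Theorem 5.** *For all $n\ge1$ and $h\ge e$, with $k=n\wedge L$,*
$$L-\ln k-1.7\le\rho_{rand}(\mathcal T)\le\rho_{rand}(\mathcal A)\le L-\ln k+2.2.$$

Before proving the theorem, we give a small family with an explicit prior that already forces a ratio of $\Omega(\log h)$.

**Proposition 6.** *For every integer $1\le K\le\log_2h$, there is a prior over $K$ distributions in $\mathcal T$ under which every mechanism $M$ satisfies $E[R^{on}(F)]\ge\frac K5E[R^M(F)]$.*

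*Proof.* Choose $F_j=F_{2^j,1}$, for $1\le j\le K$, with probability proportional to $2^{-j}$. Offering $2^j$ to everyone shows that $\sum_j2^{-j}R^{on}(F_j)\ge(1-1/e)K$. For every price vector,
$$\sum_j2^{-j}Rev(\mathbf p,F_j)\le\sum_j2^{-j}+\frac1n\sum_ip_i\sum_{j:2^j\ge p_i}2^{-j}\le3.$$
The claim follows because $(1-1/e)/3>1/5$. $\square$

The dependence on $K$ is optimal up to a constant, since guessing the distribution uniformly gives ratio at most $K$. Theorem 5 follows from the next two lemmas.

**Lemma 7.** *Every mechanism has ratio at least $L-\ln k-1-\ln2$ on $\mathcal T$.*

*Proof.* Use the notation of Lemma 3. Every $p\in(1,h]$ satisfies $p\big(\int_p^hv^{-2}dv+1/h\big)=1$. Hence
$$\int_1^h\frac{A(v)}{v^2}dv+\frac{A(h)}h=\frac1nE\big[\#\{i:p_i>1\}\big]\le1-\frac{\beta}{cn}.$$
If $2\beta\le h$, Lemma 3 now gives
$$c-\frac\beta n\ge\int_{2\beta}^h\frac{v-\sqrt{2\beta v}}{v^2}dv+1-\sqrt{\frac{2\beta}h}=\ln\frac h{2\beta}-1+\sqrt{\frac{2\beta}h}.$$
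Thus
$$c\ge L-\ln\beta+\beta/n-1-\ln2.$$
This also holds if $2\beta>h$, because $c\ge\beta/n$.

Since $\beta/n-\ln\beta\ge1-\ln n$, the lemma follows when $k=n$. When $k=L$, either $c>L$ and there is nothing to prove, or $\beta\le c\le L$ and the same inequality proves the lemma. $\square$

**Lemma 8.** *Some randomized mechanism $M$ satisfies $W(F)\le(L-\ln k+2.2)R^M(F)$ for all $F\in\mathcal A$.*

*Proof.* Let $\beta=(k+1)/2$, $D=1+\ln(h/\beta)$ and $c=D+\beta/n$. Since $\beta+\ln\beta\le2\beta-1\le L$, we have $1\le\beta\le c\wedge h$.

Draw a price $P$ that has an atom of mass $1/D$ at $\beta$ and density $1/(Dp)$ on $(\beta,h]$. Offer $P$ to every bidder, except that, independently with probability $\beta/c$, the last bidder is offered $1$.

Condition on the highest value $v$. If $v<\beta$, the expected revenue is at least $\beta/c>v/c$. If $v\ge\beta$, then $E[P\mathbf 1[P\le v]]=v/D$. The highest bidder, with ties broken at random, is assigned $P$ with probability $1-\beta/(cn)=D/c$, independently of $P$. So the expected revenue is again at least $v/c$.

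Finally, $x=\beta/k$ lies in $[1/2,1]$, and therefore
$$c\le L-\ln k+1+x-\ln x\le L-\ln k+\tfrac32+\ln2.\qquad\square$$

The upper bounds are against $W$ and the lower bounds are against $R^{on}$. Theorems 1 and 5 therefore hold for every benchmark between the two, including the revenue of the optimal offline auction.

## 5 Tight bounds for monotone hazard rate and regular distributions

### 5.1 The environment

Define nonnegative random variables $Z_\lambda$ by
$$\Pr[Z_0\ge z]=e^{-z},\qquad \Pr[Z_\lambda\ge z]=(1+z)^{-1/\lambda}\quad(0<\lambda\le1).$$
The class $\mathcal R_\lambda$ of *$\lambda$-regular* distributions consists of the laws of $g(Z_\lambda)$, where $g:[0,\infty)\to[1,h]$ is non-decreasing and concave.

This agrees with the usual definitions. Suppose $F$ has a positive density $f$ on an interval, and let $S=1-F$. Then $g$ is the inverse of $-\ln S$ if $\lambda=0$, and of $S^{-\lambda}-1$ otherwise. So $F\in\mathcal R_\lambda$ exactly when $f/S^{1+\lambda}$ is non-decreasing. For $\lambda=0$ this is the MHR condition. For $\lambda=1$ it is equivalent to monotonicity of the virtual value $v-S(v)/f(v)$.

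### 5.2 The mechanism

The *Geometric* mechanism $G$ offers $p_i=h^{1-i/n}$ to bidder $i$. It makes
$$m=n/L$$
offers per unit of log-price. We let $w>0$ be the solution of $we^w=m$, and $\gamma$ be Euler's constant.

### 5.3 The performance and optimality of the mechanism

For MHR distributions we treat both benchmarks. Put $B_n=\ln n-1$ when the benchmark is $R^{on}$, and $B_n=\ln n+\gamma$ when it is $W$.

**Theorem 9.** *Let $h\ge e$.*

*(a) For every $n$ and every $F\in\mathcal R_0$,*
$$R^G(F)\ge e^{-1/m}\,\frac{w-1}{1+\ln n}\,W(F).$$

*(b) As $m\to\infty$, the fraction of either benchmark that $G$ guarantees on $\mathcal R_0$ is at least*
$$\frac{w+\gamma-o(1)}{B_n}=1-(1+o(1))\frac{\ln L+\ln\ln n}{\ln n}.$$

*(c) As $m\to\infty$, the fraction that any randomized mechanism guarantees on $\mathcal R_0$ is at most*
$$1-\frac{1-o(1)}{1+2/L}\cdot\frac{\ln L+\ln\ln n}{\ln n}.$$
*If also $L/\ln\ln n\to\infty$, it is at most $(w+\gamma+o(1))/B_n$.*

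**Theorem 10.** *Fix $\lambda\in(0,1]$, and let $L\to\infty$ and $m\to\infty$. Then $\rho_{rand}(\mathcal R_\lambda)$, $\rho_{det}(\mathcal R_\lambda)$ and the ratio of $G$ on $\mathcal R_\lambda$ are all asymptotic to*
$$\frac{(1-\lambda)^{1-\lambda}}{\lambda^\lambda\Gamma(1-\lambda)}L^\lambda\quad\text{if }\lambda<1,\qquad\qquad\frac L{\ln L}\quad\text{if }\lambda=1.$$

The upper and lower bounds are expressed through one functional. For $Y\ge0$, define
$$\Lambda_Y(y)=-\ln\Pr[Y<y],\qquad K_Y(x)=\int_x^\infty\Lambda_Y(y)\frac{dy}y,\qquad\Phi(Y)=\int_0^\infty\big(1-e^{-mK_Y(x)}\big)dx.$$
The first two quantities may be infinite. By (1),
$$Rev(\mathbf p,Y)=\int_0^\infty\Big(1-\exp\Big(-\sum_{i:p_i>x}\Lambda_Y(p_i)\Big)\Big)dx. \tag{6}$$
Thus $\Phi$ is obtained from (6) by replacing the prices with the measure $m\,dy/y$. It is monotone under stochastic dominance, and $\Phi(sY)=s\Phi(Y)$.

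We first show that $G$ earns almost $\Phi$.

**Lemma 11.** *If $V$ takes values in $[1,h]$, then $R^G(V)\ge e^{-1/m}\Phi(V)$.*

*Proof.* Put $p_0=h$, so that $p_{i-1}=e^{1/m}p_i$ for all $i\ge1$. Since $\Lambda_V$ is non-increasing,
$$\Lambda_V(p_i)\ge m\int_{p_i}^{p_{i-1}}\Lambda_V(y)\frac{dy}{y}.$$
Fix $x\ge1$, and let $j\le n-1$ be the number of offered prices above $x$. Then $p_{j+1}\le x$, so $p_j\le xe^{1/m}$. As $\Lambda_V$ vanishes above $h$,
$$\sum_{i=1}^j\Lambda_V(p_i)\ge mK_V(p_j)\ge mK_V(xe^{1/m}).$$
For $x<1$ the integrand of (6) equals $1$, because $p_n=1$ is always accepted. So the integrand is everywhere at least $1-\exp(-mK_V(xe^{1/m}))$, and integrating proves the lemma. $\square$

Concavity reduces the whole class $\mathcal R_\lambda$ to a single distribution. From now on we write $Z=Z_\lambda$.

**Lemma 12.** *For every $a>0$ and $F\in\mathcal R_\lambda$,*
$$\frac{R^{on}(F)}{R^G(F)}\le e^{1/m}\frac{R_n(Z\vee a)}{\Phi(Z\wedge a)}.$$
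*The same holds with $W$ in both numerators.*

*Proof.* Let $F$ be the law of $g(Z)$, and put $s=g(a)/a$. The function $g$ is non-decreasing. It is also concave and nonnegative, so $g(z)/z$ is non-increasing. Therefore
$$s(z\wedge a)\le g(z)\le s(z\vee a).$$
Apply Lemma 11, and then the monotonicity and scaling of $\Phi$, $R_n$ and $W$. $\square$

Next we show that, averaged over scales, no mechanism earns much more than $\Phi$.

**Lemma 13.** *For every $b>0$,*
$$\rho_{rand}(\mathcal R_\lambda)\ge\frac{b/L+R_{n-1}(Z\wedge b)}{b/L+\Phi(Z\wedge b)}.$$
*For the benchmark $W$, the same holds with $W(Z\wedge b)$ in place of $R_{n-1}(Z\wedge b)$.*

*Proof.* Let $Y=Z\wedge b$. Draw $s$ with density $1/(Ls)$ on $\big[\frac{h-1}{hb},\frac{h-1}b\big]$, and let $V_s=1+sY$. Then $V_s\in\mathcal R_\lambda$ for every $s$, and $E[1/s]=b/L$.

Fix $\mathbf p\in[1,h]^n$ and put $q_i=(p_i-1)/s$. By (1),
$$Rev(\mathbf p,V_s)\le1+s\,Rev(\mathbf q,Y).$$
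Each $q_i$ is either identically zero or has density at most $1/(Ly)$ at $y$. So for every $x>0$,
$$E_s\Big[\sum_{i:q_i>x}\Lambda_Y(q_i)\Big]\le\frac nL\int_x^\infty\Lambda_Y(y)\frac{dy}y=mK_Y(x).$$
The function $1-e^{-u}$ is concave and increasing. Jensen's inequality in (6) therefore gives $E_s[Rev(\mathbf q,Y)]\le\Phi(Y)$. Averaging over $\mathbf p$, every randomized mechanism $M$ satisfies
$$E_s\big[R^M(V_s)/s\big]\le b/L+\Phi(Y).$$

A seller who knows $s$ can take any $n-1$ prices for $Y$, map them by $u\mapsto1+su$, and offer $1$ to the last bidder. Hence $R^{on}(V_s)\ge1+sR_{n-1}(Y)$, and
$$E_s\big[R^{on}(V_s)/s\big]\ge b/L+R_{n-1}(Y).$$
The ratio of $M$ is at least the quotient of these two expectations. For the welfare, use $W(V_s)=1+sW(Y)$. $\square$

The atom at the top of $V_s$ is not essential. Replace $z\wedge b$ by a smooth, strictly increasing, concave function below it that equals $z$ on $[0,(1-\eta)b]$. This does not increase $\Phi$, and each benchmark keeps at least a $1-\eta$ fraction of its value. Letting $\eta\to0$ shows that the lemma also holds for distributions with densities.

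It remains to evaluate these bounds. The following two lemmas are proved in Appendix A.

**Lemma 14.** *Let $\lambda=0$ and $m\to\infty$.*

*(i) If $a-w\to\infty$, then $\Phi(Z\wedge a)=w+\gamma+o(1)$.*

*(ii) If $a\ge0$ and $e^a=o(n)$, then $R_n(Z\vee a)\le\ln n-1+o(1)$ and $W(Z\vee a)\le\ln n+\gamma+o(1)$.*

*(iii) If $b=2\ln n$, then $R_{n-1}(Z\wedge b)=\ln n-1+o(1)$ and $W(Z\wedge b)=\ln n+\gamma+o(1)$.*

**Lemma 15.** *Fix $\lambda\in(0,1]$ and let $m\to\infty$. Put $C_\lambda=(1-\lambda)^{1-\lambda}$, with $C_1=1$.*

*(i) If $a/m^\lambda\to\infty$, then $\Phi(Z\wedge a)\sim\Gamma(1-\lambda)(\lambda m)^\lambda$ for $\lambda<1$, and $\Phi(Z\wedge a)\sim m\ln(a/m)$ for $\lambda=1$.*

*(ii) If $0\le a=o(n^\lambda)$, then $R_n(Z\vee a)\le(C_\lambda+o(1))n^\lambda$.*

*(iii) If $b/n^\lambda\to\infty$, then $R_{n-1}(Z\wedge b)\ge(C_\lambda-o(1))n^\lambda$.*

*Proof of Theorem 9.* (a) We may assume $w>1$. Then $e^w=m/w\le n$, so
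$$W(Z\vee w)\le\ln n+\int_{\ln n}^\infty ne^{-x}dx=\ln n+1.$$
For $0<x<w$, the inequality $\Lambda_Z(y)\ge e^{-y}$ gives
$$mK_{Z\wedge w}(x)\ge\frac mw(e^{-x}-e^{-w})=e^{w-x}-1\ge w-x.$$
Thus $\Phi(Z\wedge w)\ge w-1$. Apply Lemma 12 with $a=w$.

(b) We have $\ln n-w=\ln L+\ln w\to\infty$. So $a=(w+\ln n)/2$ satisfies the hypotheses of Lemma 14(i) and (ii). Since $w/m\to0$, Lemma 12 gives the fraction $(w+\gamma-o(1))/B_n$.

For the second form, let
$$\Delta=B_n-w-\gamma=\ln L+\ln w+O(1).$$
If $L\le\sqrt n$, then $\ln w=\ln\ln n+O(1)$. Otherwise both $\ln w$ and $\ln\ln n$ are $o(\ln L)$. In either case $\Delta\sim\ln L+\ln\ln n$.

(c) Apply Lemma 13 with $b=2\ln n$, together with Lemma 14(i) and (iii). Any guaranteed fraction $\alpha$ satisfies
$$1-\alpha\ge\frac{\Delta-o(1)}{B_n+2(\ln n)/L+o(1)}.$$
This proves the first bound. Since $\Delta\le B_n$, it also gives $B_n(1-\alpha)\ge\Delta-O(\Delta/L)-o(1)$. If $L/\ln\ln n\to\infty$, then $\Delta/L\to0$, and so $\alpha B_n\le w+\gamma+o(1)$. $\square$

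*Proof of Theorem 10.* We substitute Lemma 15 into Lemmas 12 and 13.

For $\lambda<1$, take $a=n^\lambda L^{-\lambda/2}$ and $b=n^\lambda\ln L$. Both $a/m^\lambda$ and $b/m^\lambda$ tend to infinity, and $b/L=m^\lambda L^{\lambda-1}\ln L=o(m^\lambda)$. The upper and lower bounds both become
$$(1+o(1))\frac{C_\lambda n^\lambda}{\Gamma(1-\lambda)(\lambda m)^\lambda},$$
which is the stated expression.

For $\lambda=1$, take $a=n/\ln L$ and $b=n\sqrt{\ln L}$. Both $\Phi(Z\wedge a)$ and $\Phi(Z\wedge b)$ are asymptotic to $m\ln L$, while $b/L=m\sqrt{\ln L}$. Both bounds become $(1+o(1))\,n/(m\ln L)=(1+o(1))L/\ln L$. $\square$

In particular, the assumption that [2] places on the number of bidders is necessary, even for randomized mechanisms.

**Corollary 16.** *Let $n\to\infty$ with $\ln\ln h/\ln n\to\epsilon\in[0,\infty]$. The optimal guaranteed fraction of either benchmark on MHR distributions tends to $\max\{1-\epsilon,0\}$, for both deterministic and randomized mechanisms.*

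*Proof.* For $\epsilon<1$, apply Theorem 9(b) and (c), noting that $L\to\infty$ if $\epsilon>0$. For $\epsilon\ge1$, restrict to distributions on $[1,h']$, where $\ln h'=L\wedge(n/\ln n)$, and apply Theorem 9(c). $\square$

## References

[1] A. Allouah and O. Besbes. Prior-independent optimal auctions. *Management Science*, 66(10), 2020.

[2] M. Babaioff, L. Blumrosen, S. Dughmi, and Y. Singer. Posting prices with unknown distributions. In *Innovations in Computer Science*, 2011. Journal version in *ACM Transactions on Economics and Computation*, 2017. We quote the conference version.

[3] M. Babaioff, S. Dughmi, R. Kleinberg, and A. Slivkins. Dynamic pricing with limited supply. In *ACM EC*, 2012. arXiv:1108.4142.

[4] R. E. Barlow and F. Proschan. *Mathematical Theory of Reliability*. Wiley, 1965.

[5] L. Blumrosen and T. Holenstein. Posted prices vs. negotiations: an asymptotic analysis. In *ACM EC*, 2008.

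[6] R. Cole and T. Roughgarden. The sample complexity of revenue maximization. In *STOC*, 2014.

[7] J. Correa, P. Dütting, F. Fischer, and K. Schewior. Prophet inequalities for i.i.d. random variables from an unknown distribution. In *ACM EC*, 2019.

[8] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 30, 2001.

[9] Y. Giannakopoulos, D. Poças, and K. Zhu. Optimal pricing for MHR and $\lambda$-regular distributions. arXiv:1810.00800.

[10] J. Hartline. Robustness in mechanism design. arXiv:2610.01805, 2026.

[11] J. Hartline, A. Johnsen, and Y. Li. Scale-robust auctions. arXiv:2510.21231, 2025.

[12] H. Li and X. Wu. Minimization prophet inequality with bounded costs. arXiv:2609.06464, 2026.

[13] J. Lorenz, K. Panagiotou, and A. Steger. Optimal algorithms for $k$-search with application in option pricing. *Algorithmica*, 55, 2009.

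[14] G. Romano, G. Tartaglia, A. Marchesi, and N. Gatti. Online posted pricing with unknown time-discounted valuations. In *AAAI*, 2021. arXiv:2012.05774.

[15] N. Schweizer and N. Szech. Performance bounds for optimal sales mechanisms beyond the monotone hazard rate condition. *Journal of Mathematical Economics*, 82, 2019.

## A Deferred proofs

Write $S(y)=\Pr[Z\ge y]$ and $\Lambda=\Lambda_Z$. We use the bounds $S\le\Lambda\le S/(1-S)$. We also write $K=K_{Z\wedge a}$, so that $K(x)=\int_x^a\Lambda(y)\,dy/y$ for $x\le a$ and $K(x)=0$ for $x>a$.

### A.1 Proof of Lemma 14

(i) Since $m=we^w$ and $w\to\infty$, dominated convergence gives, for each fixed $u\in\mathbb R$,
$$mK(w+u)=\int_u^{a-w}\frac w{w+y}\,e^w\Lambda(w+y)\,dy\longrightarrow\int_u^\infty e^{-y}dy=e^{-u}.$$
We also have
$$\Phi(Z\wedge a)-w=\int_0^\infty\big(1-e^{-mK(w+u)}\big)du-\int_{-w}^0e^{-mK(w+u)}du.$$
Assume $w\ge1$ and $a\ge w+1$. For $u\ge0$, we have $mK(w+u)\le2e^{-u}$. For $-w<u\le0$, integrating only over $y\in[u,u+1]$ gives
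$$mK(w+u)\ge\frac w{w+1}e^{-u-1}\ge e^{-u}/6.$$
So dominated convergence applies to both integrals. The limit is the mean of the Gumbel distribution $\exp(-e^{-u})$, which is $\gamma$.

(ii) and (iii), revenue. For $r\ge0$, the function $(p-r)e^{-p}$ is maximized at $p=r+1$. Let $\varphi(r)=r+e^{-r-1}$, which is increasing on $[0,\infty)$. By (2), $R_k(Z)=\varphi^k(0)$, where $\varphi^k$ is the $k$-th iterate.

Since $1+x\le e^x\le1+x+x^2$ on $[0,1]$,
$$1/e\le e^{\varphi(r)}-e^r\le1/e+e^{-r}.$$
The left inequality gives $e^{\varphi^k(r)}\ge1+k/e$. Substituting this into the right inequality and summing, we get, uniformly in $r\ge0$,
$$e^{\varphi^k(r)}=e^r+k/e+O(\ln(k+1)). \tag{7}$$

In (2), treat prices at most $a$ and prices above $a$ separately. This shows that $R_{k+1}(Z\vee a)\le a\vee\varphi(R_k(Z\vee a))$. By induction and (7),
$$R_n(Z\vee a)\le\varphi^n(a)=\ln n-1+o(1).$$
By (7) again, $R_{n-1}(Z)=\ln n-1+o(1)$. Its optimal prices are at most $\ln n+o(1)\le b$, so $R_{n-1}(Z\wedge b)=R_{n-1}(Z)$ for large $n$.

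(ii) and (iii), welfare. We have $W(Z)=\sum_{i\le n}1/i=\ln n+\gamma+o(1)$. Using $(1-e^{-x})^n\le\exp(-ne^{-x})\le e^x/n$,
$$W(Z\vee a)-W(Z)=\int_0^a(1-e^{-x})^ndx\le e^a/n=o(1).$$
Finally, $0\le W(Z)-W(Z\wedge b)\le ne^{-b}=o(1)$. $\square$

### A.2 Proof of Lemma 15

For every $\lambda\in(0,1]$,
$$(1+y)^{-1/\lambda}\le\Lambda(y)\le\frac1{(1+y)^{1/\lambda}-1}\le y^{-1/\lambda}. \tag{8}$$
A price above $a$ is affordable under $Z\vee a$ exactly when it is affordable under $Z$. Hence
$$R_n(Z\vee a)\le a+R_n(Z). \tag{9}$$

*The case $\lambda<1$.* By (8), $m\Lambda(m^\lambda y)$ is at most $y^{-1/\lambda}$ and converges to it. Therefore
$$mK(m^\lambda u)\le\lambda u^{-1/\lambda}\qquad\text{and}\qquad mK(m^\lambda u)\to\lambda u^{-1/\lambda}$$
for every $u>0$. Dominated convergence proves (i):
$$\frac{\Phi(Z\wedge a)}{m^\lambda}\longrightarrow\int_0^\infty\big(1-e^{-\lambda u^{-1/\lambda}}\big)du=\lambda^\lambda\Gamma(1-\lambda).$$

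Let $x_k=1+R_k(Z)$ and $\kappa=(1-\lambda)^{1/\lambda-1}$. The supremum in (2) is attained at $1+p=x_k/(1-\lambda)$, so
$$x_{k+1}=x_k\big(1+\lambda\kappa x_k^{-1/\lambda}\big).$$
Thus $x_k\to\infty$ and $x_{k+1}^{1/\lambda}-x_k^{1/\lambda}\to\kappa$. It follows that $R_n(Z)\sim(\kappa n)^\lambda=C_\lambda n^\lambda$. Together with (9), this proves (ii).

Truncation at $b$ affects only prices $p>b$, and each of them contributes at most $pS(p)\le b^{1-1/\lambda}$ to (1). Hence
$$R_{n-1}(Z\wedge b)\ge R_{n-1}(Z)-nb^{1-1/\lambda}.$$
The subtracted term is $o(n^\lambda)$, which proves (iii).

*The case $\lambda=1$.* By (8), $mK(x)\le m/x$. So
$$\Phi(Z\wedge a)\le\int_0^a\Big(1\wedge\frac mx\Big)dx=m\big(1+\ln(a/m)\big).$$
For $m\le x\le a$, (8) also gives $mK(x)\ge\frac{m^2}{m+1}\big(\frac1x-\frac1a\big)$. Using $1-e^{-u}\ge u-u^2/2$ and integrating over $[m,a]$, we obtain
$$\Phi(Z\wedge a)\ge\frac{m^2}{m+1}\big(\ln(a/m)-1\big)-\frac m2 .$$
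This proves (i).

Since $pS(p)\le1$ for all $p$, we have $R_n(Z)\le n$, and (9) proves (ii). For (iii), offer $b$ to all $n-1$ bidders. As $n/b\to0$, this earns
$$b\Big(1-\Big(1-\frac1{1+b}\Big)^{n-1}\Big)=(1-o(1))n.\qquad\square$$
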